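\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\mo}{\operatorname{mo}}
\newcommand{\Var}{\operatorname{Var}}

\title{Explicit bounds for the size and the variation\\ of optimal controls in step three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We consider control-affine systems with drift and $C^3$ vector fields. The Lagrangian is Lipschitzian in time and state, and uniformly convex with power growth in the control. We bound the maximum norm of an optimal control, and its $q$-variation for every $q>3$, in terms of the data and the cost. This is done for a free end-point if the terminal cost is H\"older continuous with exponent $1/3$, and for arbitrary end-point constraints if the brackets of length at most three of the controlled fields span the space at one point of the trajectory. Abnormal minimizers are included. Neither $1/3$ nor three can be improved. The optimal controls need not have a common modulus of continuity, but each of them oscillates appreciably near at most $3n+1$ time scales, where $n$ is the dimension of the state.
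\end{abstract}

\section{Introduction}

To use the regularity of an optimal control in a computation, one needs a bound that is known before the problem is solved. Oliveira and Smirnov \cite{OS} derived such bounds for Lagrange problems with a free end-point and without drift, assuming that the problem is autonomous or that the dynamics does not depend on the state. Bettiol and Mariconda \cite{BM} obtained uniform bounds for very general Lagrangians and autonomous dynamics without drift, with end-point constraints allowed. These works rest on changes of the time variable. When there is a drift, a change of time moves the end-point. Sarychev and Torres \cite{ST} treated systems with drift and proved boundedness of the minimizers that are not abnormal. Abnormal minimizers are also excluded in \cite{CR}. Without excluding them, Agrachev and Lee \cite{AL} proved that the optimal cost is continuous if the controlled fields have step three and the Lagrangian grows at most quadratically. They also showed that continuity fails in step four.

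We study the problem
\begin{eqnarray}
&& J(u)=\int_0^1 L(t,x(t),u(t))dt\rightarrow\inf,\nonumber\\
&& \dot x(t)=f(t,x(t))+g(t,x(t))u(t),\label{P}\\
&& x(0)=x_0,\nonumber
\end{eqnarray}
where $x\in R^n$, $u\in R^m$, and $g$ is a matrix with columns $g_1,\ldots,g_m$. Under the growth, convexity and smoothness conditions (C1)--(C3) below, we bound the optimal control and its $q$-variation, $q>3$, in two cases:
\begin{enumerate}
\item The end-point is free, and a terminal cost which is H\"older continuous with exponent $1/3$ is added to $J$. No controllability is assumed.
\item The end-point is constrained in an arbitrary way, and a step three condition holds at one point of the optimal trajectory.
\end{enumerate}
Both cases are critical. An optimal control can change by an amount of order one in an arbitrarily short time, while the data and the cost stay bounded. Thus the bound cannot come from a uniform modulus of continuity, and an estimate of order one on each dyadic time scale would leave a logarithmic divergence. The main point of the paper is that the number of scales on which such changes occur is limited by the dimension.

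We replace the control by its mean value on a short interval and then correct the end-point. This scheme comes from the work of Leonardi and Monti \cite{LM}, Hakavuori and Le Donne \cite{HL}, and Monti, Pigati and Vittone \cite{MPV} on sub-Riemannian geodesics. We describe variations by their primitives, as Goh \cite{Goh} did, and we generate triple brackets by fast loops, as in \cite{AL}. The new ingredient is a comparison of seminorms on the space of adjoint vectors. They measure how cheaply an error can be corrected on a given scale. Their relative singular values change geometrically with the scale, and the correction is too expensive only when one of these values is close to one. The maximum principle is not used.

For sub-Riemannian geodesics the control has constant norm, so its boundedness is not in question. In that case the control is known to be H\"older continuous in the $L_p$ sense \cite{LZ}, and H\"older regularity of each geodesic in step at most five is proved in \cite{Bes}. We claim no novelty for the continuity of the control in this special case.

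The Euclidean norm and the corresponding operator norms are written $|\cdot|$, and $\|\cdot\|_r$ is the norm in $L_r([0,1])$. For an interval $I\subset[0,1]$ of length $|I|$, the mean value of $u$ on $I$ is $u_I$. We set
$$
\mo(u,I)=\left(\frac1{|I|}\int_I|u-u_I|^2dt\right)^{1/2},\qquad
\Var_q u=\sup_{t_0<\cdots<t_N}\left(\sum_{l}|u(t_{l})-u(t_{l-1})|^q\right)^{1/q}.
$$
The end-point $x(1)$ produced by a control $u$ is $E(u)$. For time-dependent vector fields we put $[X,Y]=(\nabla_xY)X-(\nabla_xX)Y$ and $[g_0,X]=\partial_tX+[f,X]$. As labels of vector fields and of components of controls, $i,j,k$ run from $1$ to $m$ and $a,b$ run from $0$ to $m$. We put $u_0=1$.

\section{Main results}

Let $p>1$, $0<\mu\leq1$, and $\Lambda\geq1$. We impose the following conditions for all values of the arguments.

\vspace{3mm}

\noindent (C1) We have $\mu(1+|u|)^p\leq L(t,x,u)\leq\Lambda(1+|u|)^p$ and
$$
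|L(t,x,u)-L(t',x',u)|\leq\Lambda(1+|u|)^p(|t-t'|+|x-x'|).
$$

\noindent (C2) The function $L(t,x,\cdot)$ is differentiable and
$$
L(t,x,v)\geq L(t,x,u)+\langle\nabla_uL(t,x,u),v-u\rangle+\mu(1+|u|+|v|)^{p-2}|v-u|^2.
$$

\noindent (C3) The maps $f$ and $g$ are of class $C^3$ and
$$
|\nabla_{(t,x)}^l(f(t,x)+g(t,x)u)|\leq\Lambda(1+|u|),\qquad l=0,1,2,3.
$$

For example, $L=(1+|u|^2)^{p/2}$ satisfies (C1) and (C2). Let $\hat u$ be a control with trajectory $\hat x$ and cost $J(\hat u)\leq J_0$. Its optimality enters only through the following H\"older version of Clarke's calmness condition \cite{Cl}.

\vspace{3mm}

\noindent (C4) There is $H\geq1$ such that
$$
J(\hat u)\leq J(u)+H|E(u)-E(\hat u)|^{1/3}\quad\mbox{whenever}\quad\|u-\hat u\|_1\leq1/H.
$$

Set
\begin{equation}\label{K}
K=n+m+H+\mu^{-1}+\exp\left(\Lambda(J_0/\mu)^{1/p}\right).
\end{equation}

\begin{theorem}\label{th1}
Assume (C1)--(C4). There is $c$, depending only on $p$, such that the following assertions hold with $B=K^{cn}$, after a change of $\hat u$ on a null set.
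\begin{enumerate}
\item $|\hat u(t)|\leq B$ for all $t\in[0,1]$.
\item There are $\sigma_0,\ldots,\sigma_{3n}\in(0,1]$, depending on $\hat u$, such that for every interval $I\subset[0,1]$
\begin{equation}\label{scales}
\mo(\hat u,I)\leq B\sum_{l=0}^{3n}\min\left\{\frac{|I|}{\sigma_l},\frac{\sigma_l}{|I|}\right\}^{1/12}.
\end{equation}
In particular, $\hat u$ is H\"older continuous with exponent $1/12$.
\item For every $q>3$ we have $\Var_q\hat u\leq c_qB$, where $c_q$ depends only on $q$.
\end{enumerate}
\end{theorem}

We do not compute $c$, and we do not claim that the exponent $1/12$ or the range $q>3$ is optimal. The H\"older constant depends on the smallest $\sigma_l$, but the bounds in the first and third assertions do not. By the third assertion, $\hat u$ is uniformly within $\varepsilon$ of a step function with at most $1+(c_qB/\varepsilon)^q$ steps.

\subsection*{Free end-point}

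Let $\hat u$ minimize $J(u)+\varphi(E(u))$, where $|\varphi(x)-\varphi(x')|\leq H|x-x'|^{1/3}$. Then (C4) holds. Comparison with the zero control gives $J(\hat u)\leq\Lambda+H(2\Lambda J(\hat u)/\mu)^{1/3}$. Hence Theorem \ref{th1} applies with $J_0=2\Lambda+4(H^3\Lambda/\mu)^{1/2}$.

\subsection*{End-point constraints}

A solution to a problem with any end-point constraints and any terminal cost is also optimal among the processes with the same end-points. The cost of any admissible process with these end-points can serve as $J_0$. We use the following condition.

\vspace{3mm}

\noindent (C5) There are $t_*\in[0,1]$ and $0<\nu\leq1$ such that
$$
\max_X|\langle\psi,X(t_*,\hat x(t_*))\rangle|\geq\nu|\psi|\quad\mbox{for all }\psi\in R^n,
$$
where $X$ runs over the fields $g_i$, $[g_0,g_i]$, $[g_i,g_j]$, and $[g_i,[g_j,g_k]]$.

\vspace{3mm}

For $t_*=0$ this is a condition on the data at the point $(0,x_0)$ alone.

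\begin{theorem}\label{th2}
Assume (C1)--(C3) and (C5), and let $\hat u$ minimize $J(u)$ subject to $E(u)=E(\hat u)$. Then the three assertions of Theorem \ref{th1} hold with $H$ replaced by $1/\nu$ in (\ref{K}).
\end{theorem}

\subsection*{Sharpness}

In the following examples $n=2$, $L=1+|u|^2$, and $x(0)=(\alpha,0)$ with small $\alpha>0$. The fields are cut off in the region $|x_1|>4$, so that (C3) holds. The systems in the last two examples are those of \cite{AL}.

\begin{theorem}\label{th3}
In each of the following problems optimal controls $\hat u$ exist, and $J(\hat u)\leq3$.
\begin{enumerate}
\item Let $\dot x_1=u$, $\dot x_2=x_1^2$, with a free end-point and the terminal cost $|x_2(1)|^\gamma$, $0<\gamma<1/3$. Then $\|\hat u\|_\infty\rightarrow\infty$ as $\alpha\rightarrow0$.
\item Let $\dot x_1=u_1$, $\dot x_2=x_1^2+x_1^3u_2$, and $x(1)=0$. This system has step four, and $\|\hat u\|_\infty\geq1/(3\alpha)$.
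\item Let $\dot x_1=u_1$, $\dot x_2=x_1^2+x_1^2u_2$, and $x(1)=0$. Then (C5) holds with $\nu$ independent of $\alpha$, and $\mo(\hat u,[0,2000\alpha])\geq10^{-3}$.
\end{enumerate}
\end{theorem}

The optimal controls in the third example have no common modulus of continuity. Taking the product of $d$ copies of it, with $\alpha_1\gg\cdots\gg\alpha_d$, we see that an estimate of the form (\ref{scales}) requires at least $d=n/2$ scales.

\section{Background notes}

From now on $C$ denotes a number, which may change from line to line, such that $1\leq C\leq K^c$ with $c$ depending only on $p$. The constants in $O(\cdot)$ are of this kind, and ``small'' means at most $1/C$ for a suitable $C$. Since $J_0\geq\mu$, we have $e^\Lambda\leq K$.

Let $\mathcal U=\{u\mid\|u-\hat u\|_1\leq1\}$. By (C1), every $u\in\mathcal U$ satisfies $\exp(\Lambda\int_0^1(1+|u|)dt)\leq K^2$. This bounds the factor arising in each application of the Gronwall inequality below. Given $u\in\mathcal U$ with trajectory $x$, define a matrix $\Phi(t)$ by
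$$
\dot\Phi=-\Phi\,\nabla_x(f+gu)(t,x(t)),\qquad\Phi(1)={\rm Id}.
$$
Then $|\Phi|+|\Phi^{-1}|\leq C$. For a field $X$ of class $C^1$ put $h_X(t)=\Phi(t)X(t,x(t))\in R^n$. Differentiation gives
\begin{equation}\label{der}
\dot h_X=\sum_a u_ah_{[g_a,X]}.
\end{equation}
We write $h_i$, $h_{ai}$, $h_{bai}$ when $X$ is $g_i$, $[g_a,g_i]$, $[g_b,[g_a,g_i]]$, respectively. These functions are bounded by $C$, and their derivatives are bounded by $C(1+|u|)$.

Let $u+v\in\mathcal U$ be another control, with trajectory $x'$ and matrix $\Phi'$. We recall the standard estimate $|x'-x|+|\Phi'-\Phi|\leq C\|v\|_1$ and the first variation formula
\begin{equation}\label{first}
E(u+v)-E(u)=\int_0^1\sum_iv_ih_i\,dt+O(\|v\|_1^2).
\end{equation}
Condition (C1) gives
\begin{equation}\label{cost}
J(u+v)-J(u)\leq\int_0^1\big(L(t,x',u+v)-L(t,x',u)\big)dt+\Lambda\int_0^1|x'-x|(1+|u|)^pdt.
\end{equation}
By convexity and (C1), $|\nabla_uL|\leq C(1+|u|)^{p-1}$.

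The next statement follows from the separation theorem and Carath\'eodory's theorem, since the support function of a sum of compact convex sets is the sum of their support functions.

\begin{proposition}\label{dual}
Let $Z_1,\ldots,Z_r\subset R^n$ be compact and nonempty. Assume that
$$
|\langle\psi,w\rangle|\leq\sum_l\max_{z\in Z_l}|\langle\psi,z\rangle|\quad\mbox{for all }\psi\in R^n.
$$
Then $w=w_1+\cdots+w_r$, where $w_l$ is a linear combination of at most $n+1$ points of $Z_l$, and the absolute values of its coefficients have sum at most one.
\end{proposition}

We need three more classical facts. By John's theorem \cite{John}, for every seminorm $P$ on $R^n$ there is a nonnegative quadratic form whose square root $P'$ satisfies $P\leq P'\leq\sqrt n\,P$. By Campanato's theorem \cite{Cam}, if $\mo(u,I)\leq{\rm const}\,|I|^\theta$ for all $I$ and some $0<\theta\leq1$, then $u$ agrees almost everywhere with a H\"older function of exponent $\theta$. By the one-sided Hardy--Littlewood inequality, if $\phi\geq0$ is integrable, then the set of points $t$ with $\sup_{\tau>0}\tau^{-1}\int_t^{t+\tau}\phi>\lambda$ has measure at most $\|\phi\|_1/\lambda$.

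\section{Auxiliary propositions}

A {\em variation} is an absolutely continuous function $y:[0,1]\rightarrow R^m$ with $y(0)=y(1)=0$. We write $v=\dot y$ and $y_0=v_0=0$. Given $u\in\mathcal U$, put
$$
A(y)=\int_0^1|y|(1+|u|+|v|)dt
$$
and
$$
T(y)=-\int_0^1\sum_{a,i}y_i\left(u_a+\frac{v_a}2\right)h_{ai}\,dt-\int_0^1\sum_{a,i,j}y_iy_j\left(\frac{u_a}2+\frac{v_a}3\right)h_{jai}\,dt.
$$
The map $T$ is additive on variations supported in non-overlapping intervals. By (\ref{der}), its part linear in $y$ equals $\int\sum_iv_ih_i\,dt$.

\begin{lemma}\label{exp}
Let $u,u+v\in\mathcal U$, where $v=\dot y$ for a variation $y$. Let primes refer to the control $u+v$. Then
\begin{equation}\label{close}
|x'(t)-x(t)|+|h'_{ai}(t)-h_{ai}(t)|\leq C(|y(t)|+A(y))
\end{equation}
and
\begin{equation}\label{expansion}
E(u+v)-E(u)=T(y)+O(A(y)^2).
\end{equation}
\end{lemma}

{\em Proof}. Write $A=A(y)$. Note that $|y|^2\leq2A\leq C$. The function $e=x'-x-\sum_iy_ig_i(t,x)$ vanishes at $t=0$ and satisfies
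$$
|\dot e|\leq\Lambda(1+|u+v|)|e|+C(1+|u|+|v|)|y|.
$$
Hence $|e|\leq CA$. The function $\tilde e=\Phi'-\Phi+\Phi\sum_iy_i\nabla_xg_i(t,x)$ vanishes at $t=1$ and satisfies
$$
|\dot{\tilde e}|\leq\Lambda(1+|u+v|)|\tilde e|+C(1+|u|+|v|)(|y|+A).
$$
Hence $|\tilde e|\leq CA$. The field $[g_a,g_i]$ is of class $C^2$, so the Taylor formula gives
\begin{equation}\label{tay}
h'_{ai}=h_{ai}+\sum_jy_jh_{jai}+O(A).
\end{equation}
This proves (\ref{close}). Let the superscript $s$ refer to the control $u+sv$, $0\leq s\leq1$. From (\ref{first}), integration by parts, and (\ref{der}) we get
$$
\frac d{ds}E(u+sv)=\int_0^1\sum_iv_ih_i^s\,dt=-\int_0^1\sum_{a,i}y_i(u_a+sv_a)h^s_{ai}\,dt.
$$
Substitute (\ref{tay}), with $sy$ in place of $y$, and integrate in $s$. This gives (\ref{expansion}). \qed

\vspace{3mm}

Given $M\geq1$, introduce the weights $\kappa_0=1/M$, $\kappa_1=\cdots=\kappa_m=1$ and the seminorm
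$$
Q^u_M(\psi)=\max_{t,a,i}\kappa_a|\langle\psi,h_{ai}(t)\rangle|,
$$
where $h_{ai}$ is computed along $u$. The weights make the estimates below uniform in $M$. We first show how to move the end-point in the directions $h_{ai}$.

\begin{lemma}\label{area}
Let $u\in\mathcal U$, let $I$ be an interval, and put $\rho=M|I|$. Assume that $\int_I(1+|u|)dt\leq4\rho$ and $\sum|c_{ai}|\leq\rho^2$. Then there is a variation $y$, supported in $I$, such that $|u+v|\leq CM$ on $I$ and
$$
T(y)=\sum_{a,i}c_{ai}\kappa_ah_{ai}(t_0)+O(\rho^3)\quad\mbox{for every }t_0\in I.
$$
In particular, $\|v\|_1\leq C\rho$ and $A(y)\leq C\rho^2$.
\end{lemma}

{\em Proof}. Let $Y:I\rightarrow R^{1+m}$ be the curve issuing from zero with velocity $(M,u)$. For a curve $Y$ set $\mathcal A_{ab}(Y)=\frac12\int_I(Y_a\dot Y_b-Y_b\dot Y_a)dt$. For a variation $y$ supported in $I$ we have
\begin{equation}\label{ar}
\mathcal A_{ab}(Y+y)-\mathcal A_{ab}(Y)=\int_I(y_a\dot Y_b-y_b\dot Y_a)dt+\mathcal A_{ab}(y).
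\end{equation}
Assume that $\|v\|_1\leq C\rho$. The second integral in $T(y)$ is then $O(\rho^3)$, and so is the error made by freezing $h_{ai}$ at $t_0$ in the first. Since $h_{ji}=-h_{ij}$, formula (\ref{ar}) gives
$$
T(y)=\sum_{a<i}\big(\mathcal A_{ai}(Y+y)-\mathcal A_{ai}(Y)\big)\kappa_ah_{ai}(t_0)+O(\rho^3).
$$
It therefore suffices to give the areas $\mathcal A_{ai}(Y+y)$, $a<i$, prescribed values of size $O(\rho^2)$.

We look for $Y+y$ as the sum of the chord of $Y$, traversed with constant velocity $(M,\bar u)$, $\bar u=u_I$, and a variation $z$ supported in $I$. By (\ref{ar}), applied to the chord,
$$
\mathcal A_{0i}(Y+y)=-M\int_Iz_i\,dt,\qquad
\mathcal A_{ji}(Y+y)=\bar u_i\int_Iz_j\,dt-\bar u_j\int_Iz_i\,dt+\mathcal A_{ji}(z).
$$
Thus we must prescribe $\int_Iz\,dt=O(\rho|I|)$ and $\mathcal A_{ji}(z)=O(\rho^2)$. On the first half of $I$ let $z$ run successively around circles through the origin, one in each coordinate plane, with the required oriented areas. On the second half let $z$ go from the origin to a suitable point and back along a segment, with constant speed. This leaves the areas $\mathcal A_{ji}(z)$ unchanged and adjusts $\int_Iz\,dt$. All lengths are $O(\rho)$, so the speed can be kept below $CM$. \qed

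\begin{lemma}\label{corr}
Assume (C4). Let $\delta=2^{-k}$, $M\geq1$, $\ell=M\delta$, and $0<\varepsilon\leq1$. Assume that $\ell$ and $\|u-\hat u\|_1$ are small, that $\int_I(1+|u|)dt\leq4\ell$ for every dyadic interval $I$ of length $\delta$, and that
$$
|\langle\psi,E(\hat u)-E(u)\rangle|\leq\varepsilon\ell^2\big(Q_M^u(\psi)+\ell|\psi|\big)\quad\mbox{for all }\psi.
$$
Then $J(\hat u)\leq J(u)+C\varepsilon^{1/3}M^p\delta$.
\end{lemma}

{\em Proof}. We may assume $J(u)\leq J(\hat u)$, so that $\int(1+|u|)^pdt\leq C$. By Proposition \ref{dual}, up to a vector of norm at most $\varepsilon\ell^3$, the difference $E(\hat u)-E(u)$ is a combination of at most $n+1$ vectors $\kappa_ah_{ai}(t_r)$. The absolute values of the coefficients have sum at most $\varepsilon\ell^2$. Group these terms according to a dyadic interval of length $\delta$ containing $t_r$.

Divide each of these dyadic intervals into $N=\lfloor\varepsilon^{-1/2}\rfloor$ equal parts and put $\rho=\ell/N$. Then $\sqrt\varepsilon\,\ell\leq\rho\leq2\sqrt\varepsilon\,\ell$. On one of the parts the integral of $1+|u|$ is at most $4\rho$. Moving the times $t_r$ to this part changes the combination by $O(\varepsilon\ell^3)$. Apply Lemma \ref{area} on each selected part, and let $y$ be the sum of the resulting variations. By (\ref{expansion}) and (\ref{cost}),
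$$
|E(u+v)-E(\hat u)|\leq C\varepsilon\ell^3,\qquad J(u+v)-J(u)\leq CM^p\delta/N+C\rho.
$$
Since $\|v\|_1\leq C\ell$, condition (C4) applies to $u+v$. It remains to note that $\ell\leq M^p\delta$. \qed

\vspace{3mm}

Next we examine the replacement of $\hat u$ by its mean value. Put
$$
D(I)=\int_I(1+|\hat u|+|\hat u_I|)^{p-2}|\hat u-\hat u_I|^2dt.
$$
In the rest of this section and in the next one, the functions $h_X$ are computed along $\hat u$.

\begin{lemma}\label{cut}
Let $I_1,\ldots,I_N$ be non-overlapping intervals of length $\delta$, on each of which the integral of $(1+|\hat u|)^p$ is at most $M^p\delta$. Let $\ell=M\delta\leq1$. Let $u=\hat u+v\in\mathcal U$ be obtained by replacing $\hat u$ by its mean value on each $I_r$. Then
\begin{equation}\label{gain}
J(u)\leq J(\hat u)-\mu\sum_rD(I_r)+CN\ell M^p\delta.
\end{equation}
If $N=1$ and $I_1=I$, then
\begin{equation}\label{error}
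|\langle\psi,E(u)-E(\hat u)\rangle|\leq C\big(\ell\omega+\ell^2\omega'+\ell^4|\psi|\big),
\end{equation}
where $\omega=\max_i\osc_I\langle\psi,h_i\rangle$ and $\omega'=\max_{a,i}\kappa_a\osc_I\langle\psi,h_{ai}\rangle$.
\end{lemma}

{\em Proof}. The primitive $y$ of $v$ is a variation which vanishes outside the intervals. Moreover, $|y|\leq2\ell$ and $A(y)\leq CN\ell^2$. By (\ref{close}), the last term in (\ref{cost}) is at most $CN\ell M^p\delta$. In the first integral in (\ref{cost}), freeze $(t,x')$ at the left end of each interval. By (C1) the error is again at most $CN\ell M^p\delta$. Now apply (C2) at the mean value. The linear term integrates to zero, and we obtain (\ref{gain}).

Let $I=[t_0,t_1]$. If scalar functions $\phi,\phi_0,\ldots,\phi_m$ satisfy $\dot\phi=\sum_a\hat u_a\phi_a$, then
\begin{equation}\label{trick}
\Big|\sum_jy_j(t)\phi_j(t)\Big|\leq2\osc_I\phi+C\ell\max_a\kappa_a\osc_I\phi_a,\qquad t\in I.
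\end{equation}
Indeed, fix $t$ and put $\chi(s)=\sum_a\phi_a(t)\int_{t_0}^s\hat u_a$. Since $\int_I|\hat u_a|\leq\kappa_a\ell$, the number $\chi(s)$ differs from $\phi(s)-\phi(t_0)$ by at most $\ell\sum_a\kappa_a\osc_I\phi_a$. On the other hand,
$$
\sum_jy_j(t)\phi_j(t)=\frac{t-t_0}\delta\chi(t_1)-\chi(t),
$$
because the terms with $a=0$ cancel. This proves (\ref{trick}).

In view of (\ref{der}), we can apply (\ref{trick}) to $\phi=\langle\psi,h_i\rangle$ and to $\phi=\kappa_a\langle\psi,h_{ai}\rangle$. We get
$$
\Big|\sum_jy_j\langle\psi,h_{ji}\rangle\Big|\leq2\omega+C\ell\omega',\qquad
\kappa_a\Big|\sum_jy_j\langle\psi,h_{jai}\rangle\Big|\leq2\omega'+C\ell^2|\psi|.
$$
The linear part of $\langle\psi,T(y)\rangle$ is $O(\ell\omega)$, since $v$ has mean zero. The rest of the first integral is $O(\ell\omega+\ell^2\omega')$, by the first inequality and $h_{ji}=-h_{ij}$. The second integral is $O(\ell^2\omega'+\ell^4|\psi|)$, by the second inequality and $\int_I(|\hat u_a|+|v_a|)\leq3\kappa_a\ell$. Finally, $A(y)^2\leq C\ell^4$. \qed

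\vspace{3mm}

The following lemma is the source of the exceptional scales.

\begin{lemma}\label{semi}
Let $0<\beta\leq1$, and let $P_k$, $Q_k$, $k\geq0$, be seminorms on $R^n$. Assume that
$$
P_{k+1}\geq\theta_kP_k,\qquad Q_{k+1}\leq2^{-\beta}\theta_kQ_k
$$
for some numbers $\theta_k>0$. Then there are integers $k_1,\ldots,k_n\geq0$ such that, for every $k$, every seminorm $S\leq\min\{P_k,Q_k\}$ satisfies
$$
S\leq2n\left(\sum_{l=1}^n2^{-\beta|k-k_l|}\right)(P_k+Q_k).
$$
\end{lemma}

{\em Proof}. Let $\lambda_l(k)\in[0,\infty]$ be the infimum of the numbers $\lambda>0$ such that $P_k\leq\lambda Q_k$ on some subspace of dimension $l$. Then $\lambda_l(k+1)\geq2^\beta\lambda_l(k)$. Let $k_l$ be the first $k$ with $\lambda_l(k)\geq1$. If there is none, then $\lambda_l\equiv0$, and we put $k_l=0$. In both cases
\begin{equation}\label{lam}
\min\{\lambda_l(k),1/\lambda_l(k)\}\leq2\cdot2^{-\beta|k-k_l|}.
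\end{equation}

Fix $k$, and let $P'$, $Q'$ be given by John's theorem for $P_k$, $Q_k$. Two nonnegative quadratic forms can be diagonalized in a common basis $e_1,\ldots,e_n$. Order it so that the ratios $\lambda'_l=P'(e_l)/Q'(e_l)$ do not decrease, with the convention $0/0=0$. The form $P'^2-\lambda^2Q'^2$ is nonpositive on some $l$-dimensional subspace exactly when $\lambda'_l\leq\lambda$. Hence $n^{-1/2}\lambda_l(k)\leq\lambda_l'\leq n^{1/2}\lambda_l(k)$. For $\psi=\sum_lc_le_l$ we have
$$
S(\psi)\leq\sum_l|c_l|\min\{P'(e_l),Q'(e_l)\}\leq\sum_l\min\{\lambda_l',1/\lambda_l'\}\big(P'(\psi)+Q'(\psi)\big).
$$
The assertion now follows from (\ref{lam}). \qed

\section{Proof of Theorem \ref{th1}}

Put $\delta_k=2^{-k}$. Let $0<\beta\leq1/2$, and let $M_k$ be numbers such that $M_0\leq K$,
\begin{equation}\label{Mk}
M_k\leq M_{k+1}\leq2^{1-2\beta}M_k,\qquad\int_I(1+|\hat u|)^pdt\leq M_k^p\delta_k\quad\mbox{whenever }|I|=\delta_k.
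\end{equation}

\begin{proposition}\label{key}
There are integers $k_0,\ldots,k_{3n}\geq0$ such that, for every $k$ and every interval $I$ of length $\delta_k$,
$$
D(I)\leq C\varepsilon_k^{1/3}M_k^p\delta_k,\qquad\mbox{where}\quad\varepsilon_k=\sum_{l=0}^{3n}2^{-\beta|k-k_l|}.
$$
\end{proposition}

{\em Proof}. Put $\ell_k=M_k\delta_k$, so that $\ell_{k+1}\leq2^{-2\beta}\ell_k$. Let $\omega_k(\psi)$, $\omega_k^0(\psi)$, $\omega_k^1(\psi)$ be the largest oscillations, over all intervals of length $\delta_k$ and all indices, of the functions $\langle\psi,h_i\rangle$, $\langle\psi,h_{0i}\rangle$, $\langle\psi,h_{ji}\rangle$, respectively. These are seminorms in $\psi$. Define further seminorms by
$$
G^0(\psi)=\max_{t,i}|\langle\psi,h_{0i}(t)\rangle|,\qquad G^1(\psi)=\max_{t,i,j}|\langle\psi,h_{ji}(t)\rangle|,
$$
$$
P_k=\max_{0\leq d\leq k}\frac{\omega_d}{\sqrt{\ell_d\ell_k}},\qquad Q_k=Q^{\hat u}_{M_k}=\max\{G^0/M_k,G^1\},\qquad R_k(\psi)=\ell_k|\psi|.
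$$
We have $P_{k+1}\geq2^\beta P_k$, $Q_{k+1}\leq Q_k$, and $R_{k+1}\leq2^{-\beta}R_k$. Thus Lemma \ref{semi} applies to the three pairs $(P_k,Q_k)$, $(G^0,R_k)$, and $(G^1,R_k)$. It provides $k_1,\ldots,k_{3n}$. Put $k_0=0$, so that $\ell_k\leq C\varepsilon_k$. From the definitions and (\ref{der}),
$$
\omega_k/\ell_k\leq C\min\{P_k,Q_k\},\qquad\omega_k^0\leq C\min\{G^0,R_k\},\qquad\omega_k^1\leq C\min\{G^1,R_k\}.
$$
Therefore
\begin{equation}\label{small}
\omega_k/\ell_k+\omega^0_k/M_k+\omega_k^1\leq C\varepsilon_k(P_k+Q_k+R_k).
\end{equation}

Fix $k$ and $I$, and drop the subscript $k$. Since $D(I)\leq2^pM^p\delta$, we may assume that $\varepsilon$ is small. Then $\ell$ is small as well. Let $\hat u+v$, $v=\dot y$, be obtained by replacing $\hat u$ by $\hat u_I$ on $I$, and put $w=E(\hat u+v)-E(\hat u)$. By (\ref{error}) and (\ref{small}),
$$
|\langle\psi,w\rangle|\leq C\varepsilon\ell^2(P+Q+R)(\psi).
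$$
By Proposition \ref{dual}, $w=w_1+w_2$, where $|\langle\psi,w_2\rangle|\leq C\varepsilon\ell^2(Q+R)(\psi)$ and
$$
w_1=\sum_{r=0}^n\gamma_r\big(h_{i_r}(t_r)-h_{i_r}(s_r)\big),\qquad|t_r-s_r|\leq\delta_{d_r},\quad d_r\leq k,\quad|\gamma_r|\leq C\varepsilon\ell\sqrt{\ell/\ell_{d_r}}.
$$

We cancel $w_1$ by a first order variation. Let $I(t)$ be a dyadic interval of length $\delta$ containing $t$, let $e_i$ be the standard basis of $R^m$, and put
$$
\tilde v=\sum_{r=0}^n\frac{\gamma_r}\delta\big({\bf 1}_{I(s_r)}-{\bf 1}_{I(t_r)}\big)e_{i_r}.
$$
Its primitive $\tilde y$ is a variation. We have $|\tilde v|\leq C\varepsilon M$ and $\|\tilde y\|_\infty\leq\|\tilde v\|_1\leq C\varepsilon\ell$. The $r$-th term of $\tilde y$ is bounded by $|\gamma_r|$ and is supported in an interval of length at most $3\delta_{d_r}$. On this interval the integral of $1+|\hat u|$ is at most $3\ell_{d_r}$. Hence
\begin{equation}\label{kick}
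\int_0^1|\tilde y|^2(1+|\hat u|)dt\leq C\varepsilon^2\ell^3.
\end{equation}
This and the Cauchy--Schwarz inequality give $A(y)^2+A(y+\tilde y)^2\leq C(\ell^4+\varepsilon^2\ell^3)\leq C\varepsilon\ell^3$.

Consider $\langle\psi,T(y+\tilde y)-T(y)\rangle$, and recall that $\|y\|_\infty\leq\|v\|_1\leq2\ell$. Since $\omega\leq C\ell Q$, the linear part of $T$ contributes
$$
\int_0^1\sum_i\tilde v_i\langle\psi,h_i\rangle dt=-\langle\psi,w_1\rangle+O(\varepsilon\ell^2Q(\psi)).
$$
Every other term contains $\tilde y$ or $\tilde v$. The remaining terms of the first integral are therefore $O(\varepsilon\ell^2Q(\psi))$. Those of the second integral are $O(\varepsilon\ell^3|\psi|)$; here we use (\ref{kick}) and the fact that $y$ is supported in $I$. By (\ref{expansion}), the control $u=\hat u+v+\tilde v$ satisfies
$$
|\langle\psi,E(u)-E(\hat u)\rangle|\leq C\varepsilon\ell^2(Q+R)(\psi)\leq C\varepsilon\ell^2\big(Q_M^u(\psi)+\ell|\psi|\big).
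$$
The last inequality holds because $|Q-Q_M^u|\leq CR$ by (\ref{close}).

We have $\|u-\hat u\|_1\leq3\ell$, so Lemma \ref{corr} applies with $C\varepsilon$ in place of $\varepsilon$. It gives $J(\hat u)\leq J(u)+C\varepsilon^{1/3}M^p\delta$. The function $\tilde v$ is supported in at most $2n+2$ intervals of length $\delta$. Thus (\ref{cost}) and the bound for $\nabla_uL$ give
$$
J(u)\leq J(\hat u+v)+C\varepsilon M^p\delta+C\varepsilon\ell.
$$
Finally, $J(\hat u+v)\leq J(\hat u)-\mu D(I)+C\varepsilon M^p\delta$ by (\ref{gain}). Adding the three inequalities proves the proposition. \qed

\subsection*{The maximum norm}

Let $M_k^p$ be the supremum of the mean values of $(1+|\hat u|)^p$ over the intervals of length $\delta_k$. Then $M_0\leq K$, and (\ref{Mk}) holds with $2\beta=1-1/p$. Put $\theta=1/(3\max\{2,p\})$. Proposition \ref{key} implies
$$
\left(\frac1{|I|}\int_I|\hat u-\hat u_I|^pdt\right)^{1/p}\leq C\varepsilon_k^\theta M_k,\qquad|I|=\delta_k.
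$$
Indeed, for $p\geq2$ the integral is at most $D(I)$. For $p<2$ it is at most $D(I)^{p/2}(2^pM_k^p\delta_k)^{1-p/2}$, by the H\"older inequality.

Each interval of length $\delta_{k+1}$ lies in an interval $I$ of length $\delta_k$, and $1+|\hat u_I|\leq M_k$. The Minkowski inequality gives $M_{k+1}\leq(1+C\varepsilon_k^\theta)M_k$. Also $M_{k+1}\leq2M_k$. Therefore
$$
\log\frac{\sup_kM_k}{M_0}\leq\sum_k\min\{1,C\varepsilon_k^\theta\}\leq\sum_{l=0}^{3n}\sum_k\min\{1,C2^{-\beta\theta|k-k_l|}\}\leq cn\log K,
$$
with $c$ depending only on $p$. By the Lebesgue differentiation theorem, $1+|\hat u|\leq B_1$ almost everywhere, where $B_1=K^{c_1n}$ and $c_1\geq1$ depends only on $p$.

\subsection*{The exceptional scales}

In the rest of this section we replace $K$ by $B_1$ in the convention on constants. Thus $C\leq K^{cn}$. Apply Proposition \ref{key} again, now with $M_k\equiv B_1$ and $\beta=1/2$. Since $D(I)\geq|I|\mo(\hat u,I)^2/C$, we obtain
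\begin{equation}\label{dy}
\mo(\hat u,I)\leq C\sum_{l=0}^{3n}2^{-|k-k_l|/12},\qquad|I|=\delta_k.
\end{equation}
Any interval lies in an interval of some length $\delta_k$ which is at most twice as long. This gives (\ref{scales}) with $\sigma_l=2^{-k_l}$. Campanato's theorem gives H\"older continuity.

\subsection*{The variation}

Fix $\delta=\delta_k$, and write $e_I=\mo(\hat u,I)$ for the dyadic intervals of length $\delta$. Note that $e_I\leq2B_1$. We claim that
\begin{equation}\label{count}
\#\{I\mid e_I\geq s\}\leq Cs^{-3},\qquad0<s\leq2B_1.
\end{equation}

Take $N$ intervals with $e_I\geq s$, and let $S$ be the sum of their $e_I$. Assume that $S\geq1$ and that $\delta S$ and $\delta/s^2$ are small. Put $r=\delta\sqrt S$, so that $\delta\leq r\leq\delta S$. Replace $\hat u$ by its mean value on all these intervals at once, and let $u=\hat u+\dot y$ be the result. Then $\|u-\hat u\|_1\leq\delta S$, $|y|\leq C\delta$, and $A(y)\leq Cr^2$. Lemma \ref{exp} gives
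$$
|\langle\psi,E(u)-E(\hat u)\rangle|\leq Cr^2\big(Q_{B_1}^u(\psi)+r|\psi|\big).
$$
Apply Lemma \ref{corr} with $M=B_1$, $\varepsilon=1$, and a dyadic length between $Cr$ and $2Cr$. It gives $J(\hat u)\leq J(u)+Cr$. On the other hand, $N\leq S/s$ and $\sum e_I^2\geq sS$, so (\ref{gain}) gives
$$
J(\hat u)-J(u)\geq\delta sS/C-C\delta^2S/s\geq\delta sS/(2C).
$$
Hence $S\leq Cs^{-2}$. In other words, there is a constant $C_1\geq8B_1^3$ such that
$$
S\geq1,\quad\delta S\leq1/C_1,\quad s^2\geq C_1\delta\quad\mbox{imply}\quad S\leq C_1s^{-2}.
$$

If $s^3<4B_1C_1^2\delta$, then (\ref{count}) holds because there are only $1/\delta$ intervals. Otherwise, assume that more than $2C_1s^{-3}$ intervals have $e_I\geq s$. Since each $e_I$ is at most $C_1s^{-2}$, we can select some of them with $C_1s^{-2}<S\leq2C_1s^{-2}$. The three hypotheses of the last implication then hold, a contradiction. This proves (\ref{count}).

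For $q>3$, integration of (\ref{count}) against $qs^{q-1}ds$ gives
$$
\sum_{|I|=\delta_k}e_I^q\leq\frac{Cq}{q-3}\Big(\max_{|I|=\delta_k}e_I\Big)^{q-3}.
$$
Let $u^k$ be the step function equal to $\hat u_I$ on each dyadic interval of length $\delta_k$. On the two halves of such an $I$, the function $u^{k+1}-u^k$ takes values of norm at most $e_I$. A step function with successive values $z_l$ has $q$-variation at most $2(\sum|z_l|^q)^{1/q}$. Since $u^0$ is constant and $u^k\rightarrow\hat u$ uniformly, (\ref{dy}) gives
$$
\Var_q\hat u\leq\sum_k\Var_q(u^{k+1}-u^k)\leq\frac{Cq}{q-3}\sum_{l=0}^{3n}\sum_k2^{-|k-k_l|(q-3)/(12q)}\leq c_qC.
$$
Theorem \ref{th1} is proved. \qed

\section{Proof of Theorem \ref{th2}}

In this section $K$ is given by (\ref{K}) with $1/\nu$ in place of $H$. Lemmas \ref{exp} and \ref{area} do not use (C4), so they remain available. By Theorem \ref{th1}, it suffices to prove (C4) with $H=C$.

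For $\xi\in R^m$ put $g_\xi=g\xi$. Let $\mathcal B$ consist of the fields $g_i$, $[g_a,g_i]$, and $[g_\xi,[g_\xi,g_\zeta]]$ with $|\xi|,|\zeta|\leq1$. The expression $S(X,Y;Z)=[X,[Y,Z]]+[Y,[X,Z]]$ is obtained from $[X,[X,Z]]$ by polarization. The Jacobi identity gives $3[X,[Y,Z]]=S(X,Y;Z)-S(X,Z;Y)$. Thus (C5) holds for the family $\mathcal B$, with $\nu$ divided by an absolute constant.

We have $|x(t)-\hat x(t_*)|\leq C\|u-\hat u\|_1+C|t-t_*|^{1-1/p}$. Hence there is $\rho_0=1/C\leq1/2$ such that
\begin{equation}\label{rank}
\max_{X\in\mathcal B}|\langle\psi,h_X(t)\rangle|\geq|\psi|/C\quad\mbox{if}\quad\|u-\hat u\|_1\leq\rho_0,\quad|t-t_*|\leq\rho_0.
\end{equation}
Here and below $h_X$ is computed along $u$. Fix such a control with $J(u)\leq J_0+1$. By the Hardy--Littlewood inequality, there are $M=C$ and $t_0\in[0,1-\rho_0/2]$ with $|t_0-t_*|\leq\rho_0$ such that
$$
\int_{t_0}^{t_0+\tau}(1+|u|)^pdt\leq M^p\tau,\qquad0<\tau\leq\rho_0/2.
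$$

We claim that for $X\in\mathcal B$, $0<\eta\leq1$, $0<\sigma\leq\eta^3/C$, and either sign, there is $v$ such that
\begin{equation}\label{move}
\begin{array}{c}
|E(u+v)-E(u)\mp\sigma h_X(t_0)|\leq C\eta\sigma,\\[2mm]
\|v\|_1\leq C\sigma^{1/3},\qquad J(u+v)\leq J(u)+C\eta^{-p}\sigma^{1/3}.
\end{array}
\end{equation}
The constants do not depend on $\eta$. In each of the three cases below, the bound for the cost follows from (\ref{cost}).

If $X=g_i$, take $v=\pm e_i$ on $[t_0,t_0+\sigma]$. By (\ref{first}) the error is $O(\sigma^2)$.

If $X=[g_a,g_i]$, apply Lemma \ref{area} on $[t_0,t_0+\sqrt\sigma]$. By (\ref{expansion}) the error is $O(\sigma^{3/2})$.

If $X=[g_\xi,[g_\xi,g_\zeta]]$, put $r=(2\sigma/\pi)^{1/3}\leq\eta$. On $[t_0,t_0+\eta r]$ take
$$
y=\phi\xi+\chi\zeta,\qquad\phi=r\sin\vartheta,\quad\chi=\mp r\sin2\vartheta,\quad\vartheta=\frac{2\pi(t-t_0)}{\eta r},
$$
and put $y=0$ elsewhere. Then $\|\dot y\|_1\leq Cr$ and $A(y)\leq Cr^2$. Freezing the functions $h$ at $t_0$ changes $T(y)$ by $O(\eta r^3)$. After freezing, the terms of $T(y)$ are as follows. The linear part is $\sum c_{ai}h_{ai}(t_0)$ with $|c_{ai}|\leq C\eta r^2$. The rest of the first integral vanishes, since $\int(\phi\dot\chi-\chi\dot\phi)dt=0$. The part of the second integral containing $u_a$ is $O(\eta r^3)$. The remaining part equals
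$$
\frac12h_{X}(t_0)\int\phi^2\dot\chi\,dt-\frac12h_{[g_\zeta,[g_\xi,g_\zeta]]}(t_0)\int\chi^2\dot\phi\,dt=\pm\frac\pi2r^3h_X(t_0).
$$
Cancel the linear part by Lemma \ref{area} on the adjacent interval of length $C\sqrt\eta\,r$. The additional error is $O(\eta^{3/2}r^3)$, and the remainder in (\ref{expansion}) is $O(r^4)$. This proves (\ref{move}).

Let $w=E(\hat u)-E(u)$ be small and nonzero. By (\ref{rank}), there are a constant $C_2$, a field $X\in\mathcal B$, and a sign such that $z=\pm h_X(t_0)$ satisfies $|z|\leq C_2$ and $\langle w,z\rangle\geq|w|/C_2$. For $\sigma=|w|/C_2^3$ we have $|w-\sigma z|^2\leq(1-C_2^{-4})|w|^2$. Choose $\eta=1/C$ so that the error in (\ref{move}) is at most $|w|/(4C_2^4)$. We obtain a control $u'$ with
$$
|E(\hat u)-E(u')|\leq\left(1-\frac1{4C_2^4}\right)|w|,\quad\|u'-u\|_1\leq C|w|^{1/3},\quad J(u')\leq J(u)+C|w|^{1/3}.
$$

Now let $\|u-\hat u\|_1\leq1/H$, so that $|w|\leq C/H$. To prove (C4) we may assume $J(u)\leq J(\hat u)$. Iterate the last construction. The errors decrease geometrically, so the total change of the control in $L_1$ and the total increase of the cost are at most $C|w|^{1/3}$. If $H$ is a large enough power of $K$, all iterates lie within $\rho_0$ of $\hat u$ and have cost at most $J_0+1$. Thus the iteration can be continued. It converges in $L_1$ to a control $u^\infty$ with $E(u^\infty)=E(\hat u)$. By the optimality of $\hat u$ and the Fatou lemma,
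$$
J(\hat u)\leq J(u^\infty)\leq J(u)+C|w|^{1/3}.
$$
This is (C4). \qed

\section{Proof of Theorem \ref{th3}}

In each problem we exhibit an admissible control of total cost at most $3$. Controls with such a cost keep $|x_1|\leq3$, so the cut-off plays no role. Minimizers exist by weak compactness in $L_2$.

1. The zero control has total cost at most $2$. Fix $B\geq1$, and assume that an optimal control satisfies $|\hat u|\leq B$. Then $x_1\geq\alpha-Bt$, and hence $x_2(1)\geq\alpha^3/(3B)$. Compare it with the control equal to $-2B$ on $[0,\alpha/(2B)]$ and to zero afterwards. We get
$$
\left(\frac{\alpha^3}{3B}\right)^\gamma\leq2\alpha B+\left(\frac{\alpha^3}{6B}\right)^\gamma.
$$
Since $3\gamma<1$, this is false for small $\alpha$.

2. The process with $x_1=\alpha\max\{1-t/\alpha^2,0\}$ and $u_2=-7x_1^3/(3\alpha^4)$ is admissible and has $\|u\|_2^2=16/9$. For an optimal process put $X=\max|x_1|$. The constraint $\int x_1^2(1+x_1\hat u_2)dt=0$ gives $\|x_1\|_2\leq X^2\|\hat u_2\|_2$. The total variation of $x_1^2$ is at least $2X^2-\alpha^2$. Hence
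$$
2X^2-\alpha^2\leq2\|x_1\|_2\|\hat u_1\|_2\leq2X^2\|\hat u_1\|_2\|\hat u_2\|_2\leq\frac{16}9X^2.
$$
Thus $X\leq3\alpha$. The same constraint requires $\|\hat u_2\|_\infty\geq1/X$.

3. Condition (C5) holds at $t_*=0$, since $g_1=(1,0)$ and $[g_1,[g_1,g_2]]=(0,2)$. The control equal to $(-1,-1)$ on $[0,\alpha]$ and to zero afterwards is admissible. Hence $\|\hat u\|_2^2\leq2\alpha$. With $X=\max|x_1|$, the constraint $\int x_1^2(1+\hat u_2)dt=0$ gives $\|x_1\|_2\leq X\|\hat u_2\|_2$. Therefore
$$
X^2\leq2\|x_1\|_2\|\hat u_1\|_2\leq2\alpha X.
$$
Thus $X\leq2\alpha$ and $\|x_1\|_2^2\leq8\alpha^3$. It follows that $x_1\leq\alpha/2$ at some time in $[0,32\alpha]$, so $\int_0^{32\alpha}\hat u_1^2dt\geq\alpha/128$. The mean value of $\hat u_1$ on $I=[0,2000\alpha]$ is at most $3/2000$ in absolute value. Consequently
$$
\mo(\hat u,I)^2\geq\frac1{128\cdot2000}-\left(\frac3{2000}\right)^2>10^{-6}.
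$$
Theorem \ref{th3} is proved. \qed

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev, P.W.Y. Lee, Continuity of optimal control costs and its application to weak KAM theory, Calc. Var. Partial Differential Equations 39 (2010), 213--232.

\bibitem{Bes} Besov regularity of sub-Riemannian geodesics, preprint, arXiv:2612.40026.

\bibitem{BM} P. Bettiol, C. Mariconda, Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem, arXiv:2201.06158.

\bibitem{Cam} S. Campanato, Propriet\`a di h\"olderianit\`a di alcune classi di funzioni, Ann. Scuola Norm. Sup. Pisa 17 (1963), 175--188.

\bibitem{CR} P. Cannarsa, L. Rifford, Semiconcavity results for optimal control problems admitting no singular minimizing controls, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008), 773--802.

\bibitem{Cl} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

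\bibitem{Goh} B.S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966), 716--731.

\bibitem{HL} E. Hakavuori, E. Le Donne, Non-minimality of corners in subriemannian geometry, Invent. Math. 206 (2016), 693--704.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187--204.

\bibitem{LM} G.P. Leonardi, R. Monti, End-point equations and regularity of sub-Riemannian geodesics, Geom. Funct. Anal. 18 (2008), 552--582.

\bibitem{LZ} L. Lokutsievskiy, M. Zelikin, Derivatives of sub-Riemannian geodesics are $L_p$-H\"older continuous, ESAIM Control Optim. Calc. Var. 29 (2023).

\bibitem{MPV} R. Monti, A. Pigati, D. Vittone, Existence of tangent lines to Carnot--Carath\'eodory geodesics, Calc. Var. Partial Differential Equations 57 (2018).

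\bibitem{OS} M. Oliveira, G. Smirnov, Explicit bounds for solutions to optimal control problems, arXiv:1712.04830.

\bibitem{ST} A.V. Sarychev, D.F.M. Torres, Lipschitzian regularity of minimizers for optimal control problems with control-affine dynamics, Appl. Math. Optim. 41 (2000), 237--254.

\end{thebibliography}

\end{document}
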